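# LOCALLY OPTIMAL OFFERS IN A SMOOTH ELECTRICITY MARKET MODEL: A CHARACTERIZATION FOR ALMOST EVERY CONTRACT QUANTITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator in an electricity pool chooses a monotone offer curve to maximize a line integral of its profit. Anderson and Xu [*SIAM J. Control Optim.*, 41 (2002), pp. 1212–1228] gave necessary conditions, and substantially stronger sufficient conditions, for a curve with finitely many pieces to be locally optimal. We consider arbitrary monotone curves with fixed end points, assuming differentiable data and a regular crossing of the boundary of the region in which dispatch is uncertain. We give explicit conditions that are necessary and sufficient for local optimality with quadratic growth. We then suppose that the data are $C^4$ and that the market distribution function has positive partial derivatives on the closure of that region. In this case, for almost every value of the generator's contract quantity, the same conditions are necessary and sufficient for local optimality itself.

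**Key words.** electricity markets, offer curve, monotonicity constraint, second order conditions, quadratic growth

**AMS subject classifications.** 90C46, 49K15, 49K30

## 1. Introduction

A generator selling into a wholesale pool must say how much it will supply at each price before it knows the demand or the offers of its competitors. Anderson and Philpott [1] showed that this uncertainty can be summarized by a market distribution function, and that the expected profit is a line integral along the offer curve. The problem is not concave, and several curves may satisfy the first order conditions. We would like a test that says which of them are local optima.

Anderson and Xu [2] addressed this question. Their Theorem 5 gives second order necessary conditions, and their main result, Theorem 6, gives sufficient conditions. Both concern curves with finitely many horizontal, vertical, or strictly increasing pieces. As they point out, the sufficient conditions are more than strict versions of the necessary ones. Their later papers [3, 4] extend the model to discontinuous market distribution functions and nonsmooth profits.

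Two other bodies of work bear on the problem. In mechanism design, monotonicity constraints are handled by ironing and related methods. These give global optima under concavity [13, 18], under an ordering condition that weakens it [8], or under quasi-concavity [19]. We make no such assumption.

In optimal control, an offer curve is a trajectory with bang and singular arcs. Matching second order conditions are known for bang-bang trajectories with finitely many regular switchings [6, 12], and the specialization of our matrix test to such staircases should be credited to that theory. The closest general result that we know is that of Aronna, Bonnans, Dmitruk, and Lotito [7]. It allows singular arcs, but assumes finitely many arcs and strict complementarity. Other piecewise regular structures are treated in [5, 14]. Conditions of this kind do not decide local optimality when the second variation is only semidefinite.

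We make two contributions. The first, Theorem 6, characterizes local optimality with quadratic growth, under the regularity hypothesis stated as Assumption 1. No structure is imposed on the curve, and neither strict complementarity nor regularity of the turning points is assumed. The main change from [2] is that the corner terms in the sufficient conditions carry weights. The conditions of [2] correspond to weights equal to one.

The second contribution, Theorem 8, disposes of the semidefinite case by varying a single number. Suppose that the data are $C^4$ and that the market distribution function has positive partial derivatives on the closure of the region of uncertain dispatch. Then, for all contract quantities outside a null set, *a curve is locally optimal if and only if it satisfies our conditions*. For analytic data the exceptional set is countable. We do not decide the semidefinite cases at the exceptional values.

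Section 2 sets up the problem. Sections 3 and 4 give the necessary and the sufficient conditions, and section 5 treats the dependence on the contract. Section 6 gives an example that lies in the gap left by [2].

## 2. Problem formulation and fundamentals

Let $R(q,p)$ be the profit when the generator is dispatched a quantity $q$ at price $p$. Let $\psi(q,p)$ be the probability that an offer of $q$ at price $p$ is not fully dispatched, and put $\Psi=\{0<\psi<1\}$. By [1, Theorem 2], the expected return from an offer curve $\mathbf s$ is
$$v(\mathbf s)=\int_{\mathbf s}R\,d\psi .$$

We consider all continuous monotone curves from $(0,0)$ to $(q_M,p_M)$. When $\psi=1$ at the price cap $p_M$, fixing the terminal point is no restriction, since a curve can be continued along $p=p_M$ without changing its return. We use $t=q+p\in[0,T]$ as parameter, where $T=q_M+p_M$. Thus $\mathbf s(t)=(x(t),y(t))$ is Lipschitz, with $x',y'\ge0$ and $x'+y'=1$ almost everywhere.

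*Assumption* 1. We have $\psi=\min\{1,\max\{0,\phi\}\}$, where $\phi(0,0)<1$ and $\phi(q_M,p_M)>0$. The functions $R$, $\phi$, and
$$Z=R_q\phi_p-R_p\phi_q$$
are $C^1$ near the rectangle $[0,q_M]\times[0,p_M]$. Near any point of $\mathbf s$ where $\phi\in\{0,1\}$, the function $\phi$ is $C^2$ and $\phi_q,\phi_p>0$.

This assumption is in force throughout. Its last sentence is vacuous for a curve lying in $\Psi$. It implies that $\{t:\mathbf s(t)\in\Psi\}$ is an interval, whose ends we call $\alpha<\beta$. On $[\alpha,\beta]$ we write
$$z(t)=Z(\mathbf s(t)),\qquad a(t)=(Z_p-Z_q)(\mathbf s(t)),$$
and we put $z=0$ elsewhere.

Every other offer curve has the form $\mathbf s_h=(x-h,y+h)$, where $h$ is Lipschitz and
$$h(0)=h(T)=0,\qquad -y'\le h'\le x'.$$
We call such an $h$ *admissible*. By monotonicity, $|h(t)|$ is the distance from $\mathbf s(t)$ to $\mathbf s_h$ in the maximum norm, so $\|h\|_\infty$ is the corresponding Hausdorff distance. Green's theorem, used as in [1] and [2, (1)], gives
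$$\Delta(h):=v(\mathbf s)-v(\mathbf s_h)=\int_0^T\!\!\int_0^{h(t)}(1_\Psi Z)(x(t)-\eta,y(t)+\eta)\,d\eta\,dt. \tag{1}$$
The positive and negative parts $h^+$ and $-h^-$ are admissible, and $\Delta(h)=\Delta(h^+)+\Delta(-h^-)$.

Put $\|h\|^2=\int_\alpha^\beta h^2dt$, and consider the inequality
$$2\Delta(h)\ge\mu\|h\|^2\quad\text{for all admissible }h\text{ with }\|h\|_\infty\le\delta. \tag{2}$$
The curve is *locally optimal* if (2) holds with $\mu=0$ and some $\delta>0$. It has *quadratic growth* if (2) holds for some $\mu,\delta>0$.

We will make repeated use of the freedom to change the scales of quantity and price. A *rescaling* is a change of coordinates $(q,p)\mapsto(f(q),g(p))$, where $f,g$ are $C^2$, vanish at $0$, and have positive derivatives. It replaces $Z$ by $Z/(f'g')$ and preserves $v$, monotonicity, and Assumption 1. Being bi-Lipschitz, it also preserves local optimality and quadratic growth. This remains true if (2) is restricted to $h\ge0$.

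**LEMMA 1.** *Let $P_1,\dots,P_n$ be distinct points of $\mathbf s$, and let $L_i$ be a $C^2$ arc through $P_i$ with finite negative slope. There is a rescaling for which $f(q)+g(p)$ is constant on each $L_i$ near $P_i$.*

*Proof.* Write $P_i=(q_i,p_i)$, and let $L_i$ be the graph $p=\ell_i(q)$. We need $f'(q)=-g'(\ell_i(q))\ell_i'(q)$ near $q_i$. This equation determines the germ of $f'$ at $q_i$ from that of $g'$ at $p_i$, and conversely.

Take the points in their order along $\mathbf s$. One coordinate of $P_i$ exceeds the corresponding coordinate of every earlier point. So at most one of the two germs has already been chosen, and the equation can be satisfied with positive $C^1$ germs. Finally, extend these finitely many germs to positive $C^1$ functions and integrate. ∎

**LEMMA 2.** *Suppose that, for each $e\in\{\alpha,\beta\}$, either $h(e)=0$ or the level curve of $\phi$ through $\mathbf s(e)$ is locally the line $q+p=e$. Then, uniformly as $\|h\|_\infty\to0$,*
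$$2\Delta(h)=\int_\alpha^\beta(2zh+ah^2)\,dt+o(\|h\|^2). \tag{3}$$

*Proof.* We claim that, for small $h$ and $t\ne\alpha,\beta$, the point appearing in (1) lies in $\Psi$ exactly when $\alpha<t<\beta$. This follows from continuity, except near an end $e$ with $\phi(\mathbf s(e))\in\{0,1\}$. There it is clear if the level curve is the stated line. If instead $h(e)=0$, both curves pass through $\mathbf s(e)$. The point is then coordinatewise above or below $\mathbf s(e)$ according as $t>e$ or $t<e$, and the claim follows from $\phi_q,\phi_p>0$.

It remains to substitute the uniform expansion $Z(x-\eta,y+\eta)=z+a\eta+o(\eta)$ in (1). ∎

By Lemma 1, we can always choose coordinates in which (3) holds for every admissible $h$, by straightening the level curves $\phi=0$ and $\phi=1$ where $\mathbf s$ meets them. We call these coordinates *adapted*.

Call $\mathbf s$ *stationary* if $z$ has a primitive $w$ on $[0,T]$ such that $y'=0$ where $w<0$ and $x'=0$ where $w>0$. This primitive is unique, because it vanishes wherever $\mathbf s$ is not locally horizontal or vertical. It is $w-w_0$ in the notation of [2]. For a stationary curve, integration by parts gives
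$$\int_\alpha^\beta zh\,dt=\int_0^T|w|\,|h'|\,dt. \tag{4}$$
The next lemma contains the first order condition of [1]. We include a proof because our curves are arbitrary.

**LEMMA 3.** *Rescaling preserves stationarity and the sign of $w$. Every locally optimal curve is stationary.*

*Proof.* Rescaling replaces $z\,dt$ by $z\,(x'/g'(y)+y'/f'(x))\,dt$. Since $z=0$ almost everywhere on $\{w=0\}$, a primitive is $w^+/f'(x)-w^-/g'(y)$. This proves the first assertion.

For the second, take adapted coordinates. Applying (3) to $\epsilon h$ gives $\int zh\ge0$ for all admissible $h$. Hence, for any primitive $w$, the function $y'$ maximizes $\int w\zeta$ subject to $0\le\zeta\le1$ and $\int\zeta=p_M$. Choose the primitive so that $|\{w>0\}|\le p_M\le|\{w\ge0\}|$. The maximum is then $\int w^+$, which forces $y'=1$ where $w>0$ and $y'=0$ where $w<0$. ∎

## 3. Necessary conditions

Let $\mathbf s$ be stationary. We first describe the parts of the curve that can be moved with no first order loss.

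A *section* is a maximal nondegenerate interval of $[\alpha,\beta]$ on which $\mathbf s$ is horizontal, or on which it is vertical. We have $w\le0$ on horizontal sections and $w\ge0$ on vertical ones. A *corner* is a point $t\in(\alpha,\beta)$ with $w(t)=0$ and $z(t)\ne0$. Since $w$ changes sign there, a corner joins a horizontal and a vertical section.

Let $K$ be the compact set of $t\in[\alpha,\beta]$ such that $z(t)=0$ and no relative neighborhood of $t$ lies in a section. It contains the strictly increasing pieces and the turning points with $z=0$. Each point outside $K$ has a relative neighborhood covered by at most two sections. Thus $[\alpha,\beta]$ is the union of $K$ and countably many sections, which can accumulate only at $K$. An end of a section in $(\alpha,\beta)$ is either a corner or a point of $K$.

We distinguish *upper* perturbations, $h\ge0$, from *lower* ones, $h\le0$. They vanish outside the respective sets
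$$U^+=\{t:x(t)>0,\ y(t)<p_M\},\qquad U^-=\{t:y(t)>0,\ x(t)<q_M\}.$$
The *upper anchor* of a horizontal section is its last point, and that of a vertical section is its first point. The *lower anchor* is the other end. On a section, an upper perturbation is largest at the upper anchor.

Notice that $w=0$ at any upper anchor in $U^+$. For example, if $w<0$ at the last point of a horizontal section, that point must be $\beta$. Then $w<0$ on $[\beta,T]$, so $y(\beta)=p_M$. In the same way, $w=0$ at any lower anchor in $U^-$.

If the upper anchor of a section lies in $U^+$, an *upper block* is any nondegenerate subinterval $[r,r']$ that contains this anchor and has $w(r)=w(r')=0$. An *upper run* is a finite sequence of upper blocks $B_i=[r_{i-1},r_i]$, $i=1,\dots,n$, such that $r_1,\dots,r_{n-1}$ are corners. Lower blocks and runs are defined in the same way. A section that does not lie in a side of the rectangle is both an upper and a lower block.

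On a horizontal section put $G=Z_p$ and $\chi=\phi_p/\phi_q$. On a vertical section put $G=-Z_q$ and $\chi=\phi_q/\phi_p$. (We use $\chi$ only on the boundary of $\Psi$.) For an upper block define
$$m(B)=\int_BG\,dt-\sum_{e\in B\cap\{\alpha,\beta\}\cap U^+}\chi(e)|z(e)|,$$
and for a lower block replace $U^+$ by $U^-$. The *matrix of a run* is the symmetric tridiagonal matrix $H$ with
$$H_{ii}=m(B_i),\qquad H_{i,i+1}=-|z(r_i)|.$$
On a horizontal block $z'=Z_q$ and $z(r)\le0\le z(r')$. On a vertical block $z'=Z_p$ and these signs are reversed. In both cases
$$\int_Ba\,dt=\int_BG\,dt-|z(r)|-|z(r')|. \tag{5}$$

Finally, call $e\in\{\alpha,\beta\}$ a *flat end* if $z(e)=0$ and $e$ is either an upper anchor in $U^+$ or a lower anchor in $U^-$. At a flat end put
$$\Lambda(e)=\begin{cases}Z_p\phi_q-2Z_q\phi_p&\text{if the section is horizontal,}\\ 2Z_p\phi_q-Z_q\phi_p&\text{if it is vertical.}\end{cases}$$

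**THEOREM 4.** *Under Assumption* 1*, a locally optimal curve is stationary and satisfies the following:*

(N1) $Z_p\ge0\ge Z_q$ *at $\mathbf s(t)$ for every $t\in K$;*

(N2) *the matrix of every upper or lower run is positive semidefinite;*

(N3) $\Lambda\ge0$ *at every flat end.*

*If the curve has quadratic growth, then it satisfies the following:*

(S1) $Z_p\ge0\ge Z_q$ *and $\nabla Z\ne0$ at $\mathbf s(t)$ for every $t\in K$;*

(S2) *the matrix of every upper or lower run is positive definite;*

(S3) $\Lambda>0$ *at every flat end.*

Some comments will be useful before the proof. For blocks inside $\Psi$, conditions (2) and (4) of [2] say that $H_{ii}\ge0$. Conditions (3) and (5) of [2] test the matrix of a run of length two on the single vector $(1,1)$.

All six of our conditions are invariant under rescaling. By Lemma 3, the blocks and runs do not change. Since $\int_Bz\,dt=0$, the terms in $f''$ and $g''$ drop out of $m(B)$. The effect on $H$ is therefore to multiply its $i$th row and column by $1/g'(y)$ if $B_i$ is horizontal and by $1/f'(x)$ if it is vertical. At a zero of $Z$, each of $Z_p$, $Z_q$, and $\Lambda$ is multiplied by a positive number.

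The problem and the conditions also have two symmetries. Interchanging $q$ and $p$ changes the sign of $Z$ and exchanges upper with lower. The reflection $(q,p)\mapsto(p_M-p,q_M-q)$, with $\phi$ replaced by $1-\phi$ and the direction of travel reversed, preserves upper and lower. Both exchange horizontal with vertical.

*Proof.* Take adapted coordinates, and suppose that (2) holds with $\mu\ge0$. Stationarity follows from Lemma 3.

*Step* 1: *points of $K$.* Let $t_0\in K$. Suppose first that $t_0$ joins two sections. By symmetry we may take the first to be horizontal. We have $w(t_0)=w'(t_0)=0$, with $w''=Z_q$ on the left and $w''=Z_p$ on the right. The signs of $w$ give $Z_q\le0\le Z_p$ at $\mathbf s(t_0)$. For the admissible function $h=(\epsilon-|t-t_0|)^+$ we find
$$2\Delta(h)=a(t_0)\epsilon^3+o(\epsilon^3),\qquad \|h\|^2=2\epsilon^3/3 .$$
Hence $a(t_0)\ge2\mu/3$.

Now suppose that $t_0$ does not join two sections. Let $[t_1,t_2]$ be a relative neighborhood of $t_0$ in $[\alpha,\beta]$, and set
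$$E=\{t:x(t_1)<x(t)<x(t_2),\ y(t_1)<y(t)<y(t_2)\}.$$
Both $\int_Ex'$ and $\int_Ey'$ are positive. Otherwise $\mathbf s([t_1,t_2])$ would consist of at most three horizontal or vertical pieces, contrary to the choice of $t_0$.

Let $\omega$ be Lipschitz and vanish outside $(y(t_1),y(t_2))$. For small $\epsilon$ of either sign, $(x,y+\epsilon\omega(y))$ is an offer curve. Its loss relative to $\mathbf s$ is
$$\int_{t_1}^{t_2}\int_0^{\epsilon\omega(y)}Z(x,y+\eta)\,d\eta\;x'\,dt .$$
Its displacement is $h(t)=x(t)-x(r)$, where $t=r+\epsilon\omega(y(r))$. Thus $h/\epsilon\to\omega(y)x'$ boundedly and almost everywhere. Adding (2) for $\epsilon$ and $-\epsilon$, and letting $\epsilon\to0$, we obtain
$$\int Z_p\,\omega(y)^2x'\,dt\ge\mu\int\omega(y)^2x'^2\,dt .$$
Let $\omega$ increase to the indicator of $(y(t_1),y(t_2))$, and then interchange the roles of the coordinates. This gives
$$\int_EZ_px'\ge\mu\int_Ex'^2,\qquad-\int_EZ_qy'\ge\mu\int_Ey'^2 .$$
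Shrinking $[t_1,t_2]$ to $t_0$ yields $Z_p\ge0\ge Z_q$. Adding the two inequalities and using $x'^2+y'^2\ge1/2$ yields $\max\{Z_p,-Z_q\}\ge\mu/2$. This proves (N1), and (S1) when $\mu>0$.

*Step* 2: *runs.* By symmetry it suffices to consider an upper run. Given $\xi_1,\dots,\xi_n>0$, we construct an admissible $h$ that equals $\epsilon\xi_i$ on $B_i$, except near the ends of $B_i$.

At an intermediate corner $r_i$ we join the two values by a linear piece adjacent to $r_i$. It has slope $1$ and lies on the horizontal side if $h$ must increase. It has slope $-1$ and lies on the vertical side if $h$ must decrease. Its contribution to $2\int|w||h'|$ is
$$\epsilon^2|z(r_i)|(\xi_i-\xi_{i+1})^2+o(\epsilon^2).$$
To return to zero at $r_n$, we use either such a linear piece or the tail
$$h(t)=(y(r_n)+\epsilon\xi_n-y(t))^+,\qquad t\ge r_n. \tag{6}$$

*Case* A. If $r_n=\beta\in U^+$, use (6). It contributes nothing, because $w=0$ on $[\beta,T]$.

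*Case* B. Otherwise, if $B_n$ is vertical or $r_n$ is a corner, use a piece of slope $-1$ on the vertical side. It contributes $\epsilon^2|z(r_n)|\xi_n^2+o(\epsilon^2)$.

*Case* C. In the remaining case $r_n<\beta$ is the last point of a horizontal section and $z(r_n)=0$. Use (6). Its support $I$ shrinks to $r_n$ as $\epsilon\to0$. On $I$ we have $|w||h'|=w^+y'$ and
$$w^+(t)\le\int_{r_n}^t|z|\,y'\le\epsilon\xi_n\max_I|z|=o(\epsilon).$$
The contribution is $o(\epsilon^2)$, in agreement with the formula of Case B.

The end $r_0$ is treated symmetrically. In adapted coordinates $\chi=1$, so (3), (4), and (5) give
$$2\Delta(h)=\epsilon^2\xi^{\mathsf T}H\xi+o(\epsilon^2),\qquad\|h\|^2=\epsilon^2\sum_i|B_i|\xi_i^2+o(\epsilon^2).$$
Thus $\xi^{\mathsf T}H\xi\ge\mu\sum_i|B_i|\xi_i^2$ for $\xi\ge0$. The off-diagonal entries of $H$ are nonpositive, so $\xi^{\mathsf T}H\xi\ge|\xi|^{\mathsf T}H|\xi|$, and the inequality holds for every $\xi$. This proves (N2), and (S2) when $\mu>0$.

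*Step* 3: *flat ends.* By symmetry, let $\beta\in U^+$ be a flat end of a horizontal section. Take $h=(\epsilon-\beta+t)^+$ for $t\le\beta$, followed by a tail as in (6). Then $\|h\|^2=\epsilon^3/3$ and
$$2\Delta(h)=(Z_p-2Z_q)(\mathbf s(\beta))\,\epsilon^3/3+o(\epsilon^3).$$
Hence $Z_p-2Z_q\ge\mu$. Since $\phi_p=\phi_q$ at $\mathbf s(\beta)$, this proves (N3), and (S3) when $\mu>0$. ∎

## 4. Sufficient conditions

We now show that the strict conditions of Theorem 4 are sufficient. We begin with a consequence of (S1).

**LEMMA 5.** *A stationary curve satisfying* (S1) *has finitely many corners.*

*Proof.* Otherwise the corners accumulate at some $t_0\in K$. Then distinct horizontal sections shrink to $t_0$, and so do distinct vertical sections. We may discard those containing $\alpha$ or $\beta$, so that $w$ vanishes at both ends of each. The signs noted before (5) give $\int Z_q\ge0$ on the horizontal sections and $\int Z_p\le0$ on the vertical ones. Hence $Z_q\ge0\ge Z_p$ at $\mathbf s(t_0)$, contradicting (S1). ∎

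A system of *upper weights* assigns a positive number $\rho(t)$ to each corner and to $\alpha$ and $\beta$, subject to two requirements. First, $\rho(e)=\phi_p/\phi_q$ at each $e\in\{\alpha,\beta\}\cap U^+$. Second, every upper block $[r,r']$ satisfies
$$\int_r^{r'}Z_p\,dt>\rho(r)|z(r)|+\rho(r')|z(r')|\quad\text{if it is horizontal,} \tag{7}$$
$$-\int_r^{r'}Z_q\,dt>\frac{|z(r)|}{\rho(r)}+\frac{|z(r')|}{\rho(r')}\quad\text{if it is vertical.} \tag{8}$$
Terms with $z=0$ are omitted, and we call the others *charges*. Lower weights are defined using lower blocks and $U^-$. They may differ from the upper weights.

**THEOREM 6.** *Under Assumption* 1*, the following are equivalent for any offer curve $\mathbf s$:*

(i) $\mathbf s$ *is locally optimal with quadratic growth;*

(ii) $\mathbf s$ *is stationary and satisfies* (S1)*,* (S2)*, and* (S3)*;*

(iii) $\mathbf s$ *is stationary, satisfies* (S1) *and* (S3)*, and has upper and lower weights.*

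*Proof.* Theorem 4 shows that (i) implies (ii). In Step 1 we show that (ii) implies (iii), and in the remaining steps that (iii) implies (i). By symmetry and the identity $\Delta(h)=\Delta(h^+)+\Delta(-h^-)$, we need consider only upper blocks and perturbations $h\ge0$.

Step 1 adapts the classical link between tridiagonal matrices and continued fractions [20]. The horizontal slices of Step 3 come from the proof of [2, Theorem 6]; see also [13].

*Step* 1: *construction of the weights.* Let the corners be $c_1<\dots<c_M$. Working along the curve, define
$$D(B)=\begin{cases}m(B)-z(c_j)^2/d_j&\text{if }B\text{ begins at }c_j,\\ m(B)&\text{if }B\text{ does not begin at a corner,}\end{cases} \tag{9}$$
where $d_j=\min\{D(B):B\text{ ends at }c_j\}$. If no block ends at $c_j$, put $d_j=\infty$.

A zero of $w$ at which $z\ne0$ is isolated among the zeros in $[\alpha,\beta]$. Consequently, the blocks that begin, or end, at a given corner form a compact family on which $D$ is continuous, and the minima are attained. By induction, each $D(B)$ is the last pivot in Gaussian elimination for the matrix of some run ending with $B$. So (S2) gives $D(B)>0$ and $d_j>0$.

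Now choose finite numbers $\lambda_j\in(0,d_j)$, in the order $j=M,\dots,1$, so that every block $B$ beginning at $c_j$ satisfies
$$m(B)-\frac{z(c_j)^2}{\lambda_j}>\begin{cases}\lambda_{j+1}&\text{if }B\text{ ends at }c_{j+1},\\0&\text{otherwise.}\end{cases}$$
These inequalities hold with $d_j$ in place of $\lambda_j$. By compactness they hold once $\lambda_j$ is close enough to $d_j$, or large enough if $d_j=\infty$. A block that ends at $c_j$ and does not begin at a corner has $m(B)\ge d_j>\lambda_j$.

Choose $\rho(c_j)$ so that the charge on the section before $c_j$ is $\lambda_j$. The charge on the section after $c_j$ is then $z(c_j)^2/\lambda_j$. This gives (7) and (8), apart from a possible charge at an end $e\in\{\alpha,\beta\}\setminus U^+$. Such an end belongs to at most one block, namely a whole section. Its weight is free, so its charge can be made small enough to preserve the strict inequality.

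*Step* 2: *reduction to unit weights.* Assume (iii). By Lemma 5 there are finitely many weighted points, and we apply Lemma 1 to them. At $e\in\{\alpha,\beta\}\cap U^+$ we use the level curve of $\phi$, and at every other weighted point we use the line of slope $-1/\rho$. Then $g'/f'=\rho$ at all these points.

On a horizontal block, the rescaling multiplies $\int G$ by $1/g'^2$ and replaces $|z|$ at each weighted end by $|z|/(f'g')=\rho|z|/g'^2$. Vertical blocks are similar. Thus, by (5), in the new coordinates (7) and (8) say that
$$\int_Ba\,dt>0\quad\text{for every upper block }B. \tag{10}$$
Moreover, (3) holds for all $h\ge0$, since such an $h$ vanishes outside $U^+$.

It now suffices to find $\mu>0$ such that
$$\int_\alpha^\beta\bigl(2zh+(a-\mu)h^2\bigr)dt\ge-o(\|h\|^2). \tag{11}$$
By (S1), there is a $\mu_0>0$ with $a\ge\mu_0$ on a neighborhood of $K$. This neighborhood contains all but finitely many sections. We take $\mu\le\mu_0$, so that the integrand in (11) is nonnegative on $K$.

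*Step* 3: *the contribution of a section.* If the upper anchor of a section is not in $U^+$, then $h=0$ on that section. By symmetry it remains to consider a horizontal section $J=[b,c]$ with $c\in U^+$. Here $w(c)=0$ and $0\le h'\le1$. Put $\bar h=h(c)$ and
$$r(u)=\min\{t\in J:h(t)\ge u\},\qquad 0\le u\le\bar h .$$
Fubini's theorem gives
$$\int_J\bigl(2zh+(a-\mu)h^2\bigr)dt=2\int_0^{\bar h}F(r(u),u)\,du, \tag{12}$$
where
$$F(r,u)=|w(r)|+u\int_r^c(a-\mu)\,dt .$$
If $a\ge\mu_0$ on $J$, then (12) is nonnegative. Only finitely many sections remain, so from now on we may let $\mu$ and $\delta$ depend on $J$.

Write $F=(c-r)[P(r)+u(A(r)-\mu)]$, where
$$P(r)=\frac{|w(r)|}{c-r},\qquad A(r)=\frac1{c-r}\int_r^ca\,dt .$$
These functions extend continuously to $c$, with $P(c)=z(c)\ge0$ and $A(c)=a(c)$. By (10), $A(r)>0$ whenever $r<c$ and $P(r)=0$.

Suppose that $A>0$ at every zero of $P$ in a compact interval $I\subset J$. Then $A$ is bounded away from zero near those zeros, and $P$ is bounded away from zero on the rest of $I$. So there are $\nu,\delta>0$ with
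$$P(r)+uA(r)\ge\nu u\qquad(r\in I,\ 0\le u\le\delta). \tag{13}$$

*Case* A. If $z(c)>0$ or $a(c)>0$, then (13) applies with $I=J$. Hence $F\ge0$ for $\mu\le\nu$.

*Case* B. Suppose that $z(c)=0$ and $a(c)\le0$. Then $c\notin K$, so $c=\beta$ is a flat end. By (S3), we can choose $\kappa$ with
$$0\le-a(c)<\kappa<-Z_q(\mathbf s(c)).$$
Put $\tau=c-r$. For sufficiently small $\gamma$ and $\mu$, we have $|w(r)|\ge\kappa\tau^2/2$ and $A(r)-\mu\ge-\kappa$ when $\tau\le\gamma$. Apply (13) on $[b,c-\gamma]$, and require also that $\mu\le\nu/2$. Then
$$2F\ge\kappa(\tau^2-2u\tau)\quad(\tau\le\gamma),\qquad 2F\ge\gamma\nu u\quad(\tau\ge\gamma).$$

Let $\sigma(u)=\min\{c-r(u),\,2\bar h-u\}$. The function $\tau^2-2u\tau$ increases for $\tau\ge u$, and $2\bar h-u\ge u$. Also $\sigma^2\le4\bar h^2$. In both ranges of $\tau$, therefore,
$$2F(r(u),u)\ge\kappa(\sigma^2-2u\sigma)-(4\kappa\bar h^2-\gamma\nu u)^+. \tag{14}$$

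Take $2\delta\le c-b$, and write $\sigma=\bar h-u+\zeta(u)$. Because $h$ is $1$-Lipschitz, $\zeta$ is nonincreasing. Indeed, $\zeta=\bar h$ for $u\le h(b)$, and $r(u)-u$ is nondecreasing for $u\ge h(b)$. Now
$$\sigma^2-2u\sigma=(\bar h-u)(\bar h-3u)+2\zeta(u)(\bar h-2u)+\zeta(u)^2 .$$
Over $[0,\bar h]$, the first term integrates to zero. The second has the same integral as $2(\zeta(u)-\zeta(\bar h/2))(\bar h-2u)$, which is nonnegative. Hence (14) shows that (12) is at least $-C\bar h^4$, with $C$ independent of $h$. Since $\int_Jh^2\ge\bar h^3/3$, this error is $o(\|h\|^2)$.

Summing over the sections and $K$ gives (11), and quadratic growth follows from (3). ∎

It is instructive to compare this result with [2, Theorem 6]. Consider a curve in $\Psi$. Conditions (10) and (11) of [2] are (7) and (8) with all weights equal to one. Conditions (i) and (iv) of [2] imply (S1), and there are no flat ends. So that theorem is a special case of the implication from (iii) to (i), with a weaker conclusion.

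In this comparison we read the strict inequalities in condition (i) of [2] as holding up to the ends of each increasing piece, as the proof there requires. Some such reading is needed. For $Z=(p-q)\bigl((q+p-1)^2-(p-q)\bigr)$ on the unit square, they hold on both open halves of the diagonal. Yet $h=\frac12(\epsilon-|t-1|)^+$ improves on the diagonal for small $\epsilon$.

The weights have a geometric meaning. Anderson and Xu divide the region between two curves by lines of slope $-1$ through the turning points. We use slopes $-1/\rho$, chosen to suit the curve. Where a perturbation can move the point at which the curve crosses the boundary of $\Psi$, the slope must be that of the boundary.

Finally, there is no need to enumerate the runs. If all the numbers $D(B)$ in (9) are positive, induction shows that each pivot of each run is at least the corresponding $D(B)$. Given (S1), condition (S2) is therefore decided by one pass along the curve for upper blocks and one for lower blocks.

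## 5. Necessity of the sufficient conditions

We next show that local optima without quadratic growth are exceptional. A two-way contract for an additional quantity $k$ changes the profit to $R-kp$, up to a constant. More generally, consider
$$R^k=R+kV,\qquad Z^k=Z+kY,\qquad Y=V_q\phi_p-V_p\phi_q .$$
For a contract, $V=-p$ and $Y=\phi_q$. For a reduction in marginal cost, $V=q$ and $Y=\phi_p$.

The use of Sard's theorem to make second order conditions generic goes back at least to Spingarn and Rockafellar [17], who perturb a finite-dimensional program by a full vector of parameters. Here one parameter will suffice for all curves at once, because a singular run matrix has a positive null vector. Crandall and Rabinowitz [9] use positivity in a similar way to continue solutions of elliptic equations.

**LEMMA 7.** *Let $\Phi(\xi,k)$ be a $C^3$ map from an open subset of $\mathbb R^{n'}\times\mathbb R$ to $\mathbb R^n$, where $n'\le n+2$. Call $k$ exceptional if there is a $\xi$ at which $\Phi=0$, the derivative $D\Phi$ is onto, and $D_\xi\Phi$ is not onto. The exceptional values form a null set, which is countable if $\Phi$ is analytic.*

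*Proof.* The zeros at which $D\Phi$ is onto form a $C^3$ manifold of dimension at most three. At the points in question, some nonzero row vector annihilates $D_\xi\Phi$ but not $\Phi_k$. So $dk=0$ on the tangent space, and exceptional values are critical values of the function $k$ on this manifold.

A real $C^3$ function of at most three variables has a null set of critical values [15]. A real analytic function has countably many critical values [16]. ∎

**THEOREM 8.** *Let $R$, $V$, and $\phi$ be $C^4$ near the rectangle. Suppose that Assumption* 1 *holds for every offer curve and that $Y>0$ wherever $0\le\phi\le1$. Then there is a null set $\mathcal N\subset\mathbb R$ such that, for every $k\notin\mathcal N$ and every offer curve $\mathbf s$, the following are equivalent for the profit function $R^k$:*

(i) $\mathbf s$ *is locally optimal;*

(ii) $\mathbf s$ *is stationary and satisfies* (S1)*,* (S2)*, and* (S3)*;*

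(iii) $\mathbf s$ *has quadratic growth.*

*If $R$, $V$, and $\phi$ are analytic, then $\mathcal N$ can be taken to be countable.*

*Proof.* By Theorem 6, we need only show that (i) implies (ii). We describe countably many maps $\Phi$, which do not depend on $\mathbf s$, and put their exceptional values in $\mathcal N$. Let $\mathbf s$ be locally optimal for $R^k$. By Theorem 4 it is stationary and satisfies (N1)–(N3).

*Step* 1: *condition* (S1). If (S1) fails, then $Z^k$ and its gradient vanish at a point where $Y>0$. Thus $k$ is exceptional for $\Phi(q,p,k)=Z^k(q,p)$. We exclude these values. Then (S1) holds, and there are finitely many corners.

*Step* 2: *equations for a run.* Describe a staircase with $n$ alternating pieces by numbers $\xi_0,\dots,\xi_{n+1}$. For $1\le i\le n$, let $\xi_i$ be the value of $p$ on the $i$th piece if it is horizontal, and the value of $-q$ if it is vertical. Let $\xi_0$ and $\xi_{n+1}$ be the remaining coordinates, $p$ or $-q$, of the two end points.

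Let $\Phi_i$ be the integral of $Z^k$ along the $i$th piece. According as the piece is horizontal or vertical, this is
$$\Phi_i=\int_{-\xi_{i-1}}^{-\xi_{i+1}}Z^k(q,\xi_i)\,dq\qquad\text{or}\qquad\Phi_i=\int_{\xi_{i-1}}^{\xi_{i+1}}Z^k(-\xi_i,p)\,dp .$$
At an upper run of $\mathbf s$ we have $\Phi=0$ and
$$\frac{\partial\Phi_i}{\partial\xi_{i-1}}=-|z(r_{i-1})|,\quad\frac{\partial\Phi_i}{\partial\xi_i}=\int_{B_i}G,\quad\frac{\partial\Phi_i}{\partial\xi_{i+1}}=-|z(r_i)|,\quad\frac{\partial\Phi_i}{\partial k}=\int_{B_i}Y>0 .$$

Call a run *maximal* if no block can be added at either end. For a maximal upper run we treat $\xi_{n+1}$ in one of three ways.

(a) If $r_n=\beta\in U^+$, eliminate $\xi_{n+1}$ by requiring the end point to remain on $\phi=1$. Then $d\xi_{n+1}/d\xi_n=\chi(\beta)$.

(b) Otherwise, if $z(r_n)=0$, keep $\xi_{n+1}$ as a variable. Its column in $D_\xi\Phi$ vanishes at the run.

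(c) In the remaining case, hold $\xi_{n+1}$ fixed. Its value belongs to $\{0,p_M,-q_M\}$. Indeed, if $r_n=\beta\notin U^+$, then $B_n$ is vertical and ends on $p=p_M$. If $r_n<\beta$, then $r_n$ is a corner. By maximality the next section is not an upper block, so it lies in a side of the rectangle.

Treat $\xi_0$ symmetrically. Using a fixed countable family of charts on the curves $\phi=0$ and $\phi=1$, we obtain countably many $C^3$ maps, each with at most $n+2$ variables besides $k$. At the run, $D_\xi\Phi$ consists of $H$ together with at most two zero columns. The same construction applies to lower runs. (When the symmetry changes the sign of $Y$, replace $(V,k)$ by $(-V,-k)$.)

*Step* 3: *condition* (S2). Suppose that the matrix $H$ of a run has a null vector $\nu\ne0$. It is positive semidefinite, and $|\nu|^{\mathsf T}H|\nu|\le\nu^{\mathsf T}H\nu=0$. So $|\nu|$ is also a null vector. A zero entry of $|\nu|$ would force its neighbors to vanish, since $H_{i,i+1}<0$. Hence every entry of $|\nu|$ is positive.

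The run must be maximal. Otherwise, adding a zero entry to $|\nu|$ would give a vector on which the quadratic form of a longer run vanishes. By (N2), this would be a null vector with a zero entry, which we have just excluded.

Step 2 now applies. Every nonzero null vector of $H$ has all its entries nonzero, so the null space is spanned by $|\nu|$. Since $|\nu|^{\mathsf T}\Phi_k>0$, the derivative $D\Phi$ is onto, while $D_\xi\Phi$ is not. Thus $k$ is exceptional. After excluding these values, (S2) holds.

*Step* 4: *condition* (S3). By symmetry, suppose that $\beta\in U^+$ is a flat end of a horizontal section and that $\Lambda(\beta)=0$. The sign of $w$ gives $Z^k_q\le0$ at $\mathbf s(\beta)$. The exclusion in Step 1 gives $\nabla Z^k\ne0$ there, and so $\Lambda(\beta)=0$ forces $Z^k_q<0$. Along $\phi=1$, the derivative of $Z^k$ with respect to $p$ at this point is therefore
$$Z^k_p-\chi Z^k_q=\chi Z^k_q=:-\gamma<0 .$$

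If $y(\beta)=0$, then $\mathbf s(\beta)$ is the unique point of the side $p=0$ with $\phi=1$. The equation $Z^k=0$ at that point determines a single value of $k$, which we exclude.

Otherwise the section is an upper block. Extend it to a maximal upper run, and form the map of Step 2. Add one more component $\Phi_{n+1}$, equal to $Z^k$ at the terminal point. The enlarged map vanishes at the run. Its Jacobian with respect to $(\xi_1,\dots,\xi_n,k)$ is
$$\begin{pmatrix}H&\mathbf b\\-\gamma\mathbf e_n^{\mathsf T}&Y(\mathbf s(\beta))\end{pmatrix},$$
where $\mathbf b>0$ and $\mathbf e_n$ is the last unit vector.

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse [10, 11]. So the Schur complement $Y+\gamma(H^{-1}\mathbf b)_n$ is positive, and $D\Phi$ is onto. But $D_\xi\Phi$ has $n+1$ rows and at most $n$ nonzero columns. Hence $k$ is exceptional for the enlarged map. Excluding these values gives (S3), and Lemma 7 gives the assertions about the size of $\mathcal N$. ∎

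## 6. An example

The following data are chosen so that every quantity can be calculated exactly. Let $q_M=p_M=N$, where $N\ge2$ is an integer, and let $\phi=(q+p)/(2N)$. For a parameter $\theta$, take
$$R=\frac N2\left[\frac{\theta-1}{\pi}\sin\pi(q-p)-(\theta+1)(q-p)\cos\pi(q+p)\right].$$
Then
$$Z=\theta\sin\pi q\,\sin\pi p-\cos\pi q\,\cos\pi p .$$

Let $\mathbf s$ be the staircase through $(0,0),(1,0),(1,1),(2,1),\dots,(N,N)$. Along it $z=-\cos\pi t$, and it is stationary with $w=-\pi^{-1}\sin\pi t$. The set $K$ is empty and there are no flat ends. Each section has $\int G=2\theta$, with $|z|=1$ at both ends.

The necessary conditions of [2] hold exactly when $\theta\ge1/2$, and the sufficient conditions hold exactly when $\theta>1$. They leave the interval $[1/2,1]$ undecided.

The $2N$ sections form one upper run. Its matrix has $2\theta$ on the diagonal and $-1$ next to the diagonal, and every other run matrix is a principal submatrix of it. The least eigenvalue is $2(\theta-\theta^*)$, where
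$$\theta^*=\cos\frac{\pi}{2N+1}.$$
By Theorems 4 and 6, the staircase has quadratic growth exactly when $\theta>\theta^*$, and it is not locally optimal when $\theta<\theta^*$. For $N=2$ the threshold is $(1+\sqrt5)/4\approx0.809$.

This example also shows that Theorem 8 would be false with the sufficient conditions of [2] in place of ours. Fix $\theta\in(\theta^*,1)$ and add a small contract $k$. Maximize the return over the compact set $\|h\|_\infty\le\delta$, with $\delta$ as in (2). As $k\to0$, the maximizers converge uniformly to $\mathbf s$, so they are locally optimal for small $k$.

Their primitives $w_k$ converge to $w$ in $C^1$. Indeed, the derivatives converge uniformly, each $w_k$ has a zero, and any limit is a primitive that makes $\mathbf s$ stationary. Each maximizer therefore has a horizontal section between corners close to $t=2$ and $t=3$. On this section $\int Z_p\to2\theta<2$, while the right side of condition (10) of [2] tends to $2$. Thus that condition fails at a local optimum for a whole interval of contract quantities.
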